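# THE NUMBER OF HIDDEN NEURONS NEEDED FOR METALEVEL PRIORITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Every acyclic superiority relation on $q$ rules can be encoded into a single hidden layer network. This paper studies how many hidden threshold neurons are needed, with arbitrary real weights and in the worst case over rule bodies. For relations of fixed width $w$, the largest requirement is $\Theta(q^w)$. For each individual relation, a combinatorial index determines the logarithm of the requirement up to a factor $O(\log^2 q)$, and a normal form characterizes the requirement exactly. The lower bounds use long rule bodies.

## 1. INTRODUCTION

Conflicts between default rules are often settled by a superiority relation $\succ$, as in Nute's Defeasible Logic [17]. D'Avila Garcez, Broda and Gabbay [7] asked how far such a relation can be built into the single hidden layer networks of the *C-IL²P* system [8]. They showed that one hidden neuron per rule suffices if $\succ$ is a linear order, or if all the rules for a literal are superior to all the rules for its complement. General partial orders were left unresolved.

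In this paper, we treat all acyclic relations. Fix $q\ge2$ rules, their heads and the relation $\succ$. Let $H(\succ)$ be the least number of hidden threshold neurons that suffices to compute the consequence operator in one pass, whatever the bodies of the rules are. The network may depend on the bodies, its weights are arbitrary real numbers, and its hidden neurons need not correspond to rules. We prove three results.

1. If $\succ$ has width $w$, then
$$q\le H(\succ)\le \binom q1+\dots+\binom qw .$$
Both cases of [7] have $w=1$, so one neuron per rule is exactly optimal for them. For $q\ge 8w^3$, a union of $w$ unrelated linear orders can require $(q/16w^3)^w$ neurons. The exponent $w$ is therefore best possible.

2. Let $\kappa$ be the largest $k$ for which there are $k$ rules with a common head, each having $8k^2$ superior opponents that are not superior to any of the other $k-1$. For every acyclic relation,
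$$\kappa\le \log_2 H(\succ)\le O\big((\kappa+1)\log^2q\big).$$

3. $H(\succ)$ is attained exactly by hidden neurons of a simple symbolic form, which we call cascades. In particular, it is computable.

The lower bounds $(q/16w^3)^w$ and $2^\kappa$ also hold for sigmoidal hidden neurons with arbitrary input weights, provided the output weights, relative to the output margin, obey a bound that is fixed before the bodies are chosen. All bounds are in terms of the number of rules. The hard programs have long bodies, so we claim no lower bound that is superpolynomial in the total length of a program.

Priorities between norms have since been handled within *C-IL²P* in [5, 3], and superiority can be eliminated from a defeasible theory by adding literals [1]. The closest lower bounds come from circuit complexity. They start from a function of Minsky and Papert [16], as ours do, but they restrict the hidden neurons. Krause and Pudlák [14] treat conjunctions. Razborov and Sherstov [18] treat polynomially bounded integer input weights, and in our terms they need only two atoms per body. Our bounds place no restriction on the input weights. They use the Littlewood–Offord lemma, which Kane and Williams [12] applied to random restrictions of threshold gates; see [15] for sigmoidal gates. The upper bound in the second result adapts the method of Klivans and Servedio [13], so that it depends on $\kappa$ in place of $q^{1/3}$.

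Section 2 describes the networks. Section 3 gives two translation algorithms, the lower bounds and the normal form. Section 4 concludes and lists open questions.

## 2. THE *C-IL²P* SYSTEM

A program $\mathcal P$ is a set of $q$ labelled propositional rules. The head of a rule is a literal, that is, an atom or its explicit negation. We write $\bar x$ for the complement of a literal $x$. The body of a rule is a conjunction of literals, each possibly under default negation. An interpretation $I$ is a set of literals, presented to the network as a vector with entries $\pm1$. Following [11], *C-IL²P* gives each rule a hidden neuron that detects whether its body is true.

**Example 2.1.** *For $r_1:A,B\to X$ and $r_2:C\to\neg X$, the hidden potentials $A+B-1$ and $C$ are positive exactly when the respective bodies are true. The potential $A+B+C-2$ is positive exactly when both bodies are true. Thus one hidden neuron can also stand for a set of rules.*

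**Notation.** A rule is *applicable* if its body is true in $I$. Put $z_r=1$ if $r$ is applicable and $z_r=0$ otherwise. For a set $S$ of rules, put $z_S=\prod_{r\in S}z_r$. Let $\nu_r$ be the number of false conjuncts in the body of $r$, which is an affine function of the input vector. A real function *represents* a Boolean function $f$ if it is positive where $f=1$ and negative where $f=0$.

A network with $s$ hidden neurons consists of affine functions $u_1,\dots,u_s$ of the input, an activation function $\varphi$, and, for each head $x$, an output potential
$$F_x=c_{x,0}+\sum_{j=1}^s c_{x,j}\,\varphi(u_j).$$
It *computes* an operator $T$ if each $F_x$ represents the statement $x\in T(I)$. We consider two kinds of network.

- In a *threshold network*, $\varphi=\operatorname{sgn}$, with $\operatorname{sgn}0=-1$. All weights are arbitrary reals.
- In a *$C$-bounded network*, where $C\ge1$, the activation is any nondecreasing function $\varphi:\mathbb R\to[-1,1]$. We require $|c_{x,j}|\le C$ for $j\ge1$, and $|F_x|\ge1$ on all inputs. The weights of the $u_j$ are arbitrary.

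*C-IL²P* uses the activation $h(u)=2/(1+e^{-\beta u})-1$. It reads values in $[A_{\min},1]$ as true and values in $[-1,-A_{\min}]$ as false. The correctness conditions of [7] are imposed for the worst hidden activations in these intervals, so a network satisfying them remains correct when $h$ is replaced by $\operatorname{sgn}$.

Conversely, take a threshold network. Lower its hidden potentials slightly so that none vanishes on any input. Choose $A_{\min}$ so close to $1$ that moving the inputs within the two intervals changes no sign. Multiplying the hidden potentials, and then the output potentials, by large constants gives a network with activation $h$ that meets the same conditions. The two models therefore need the same number of hidden neurons.

- **Translation Algorithm:**

The input is a family $\mathcal S$ of nonempty sets of rules and, for each head $x$, a polynomial $P_x=\gamma_x+\sum_{S\in\mathcal S}\gamma_{x,S}z_S$.

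1. For each $S\in\mathcal S$, add a hidden neuron with potential $u_S=\frac12-\sum_{r\in S}\nu_r$.
2. Set $F_x=\gamma_x+\sum_{S\in\mathcal S}\gamma_{x,S}(1+\operatorname{sgn}u_S)/2$.

Since $\operatorname{sgn}u_S=2z_S-1$, we have $F_x=P_x(z)$. As $z_r^2=z_r$, polynomials of degree at most $d$ need at most $\sum_{i=1}^d\binom qi$ hidden neurons, shared among all the outputs. The output weights do not depend on the bodies.

## 3. ADDING METALEVEL PRIORITIES

We begin with the theory used in [7] to illustrate the difficulty of partial orders.

**Example 3.1.** *Take the rules*
$$\begin{aligned}r_1&:monotreme\to mammal,& r_2&:hasFur\to mammal,\\ r_3&:laysEggs\to\neg mammal,& r_4&:hasBill\to\neg mammal,\end{aligned}$$
*with $r_1\succ r_3$ and $r_2\succ r_4$. We should conclude $\neg mammal$ when the set of applicable rules is $\{r_2,r_3\}$ or $\{r_1,r_4\}$, but not when it is $\{r_1,r_3\}$ or $\{r_2,r_4\}$. An affine function of $z$ has the same sum on the first two sets as on the last two. Hence no choice of output weights works for the hidden layer $z_{r_1},\dots,z_{r_4}$.*

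Let $\succ$ be any acyclic relation on the rules. For a rule $a$ with head $x$, let $D(a)$ be the set of rules $b\succ a$ with head $\bar x$. As in Definition 3.1 of [7], a rule is disregarded when a superior opponent fires, by which we mean that the opponent is applicable.

**Definition 3.1.** *We put $x\in T_{\mathcal P_\succ}(I)$ if and only if $f_x(z)=1$, where*
$$f_x(z)=\bigvee_{a\text{ with head }x}\Big(z_a\wedge\bigwedge_{b\in D(a)}\neg z_b\Big).$$
*We regard the rule labels and their heads as part of $\succ$. The number $H(\succ)$ is the least $s$ such that, for every choice of bodies, some threshold network with at most $s$ hidden neurons computes $T_{\mathcal P_\succ}$.*

**Definition 3.2.** *The* width *of $\succ$ is the largest number of rules with a common head whose sets $D(a)$ are pairwise incomparable under inclusion.*

*For $k,t\ge1$, a $(k,t)$-*pattern *consists of rules $a_1,\dots,a_k$ with a common head and sets $B_i\subseteq D(a_i)$ of size $t$, such that $B_i\cap D(a_j)=\emptyset$ for $i\ne j$. The* index *$\kappa$ of $\succ$ is the largest $k$ for which there is a $(k,8k^2)$-pattern, and is $0$ if there is none.*

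If $\succ$ is transitive and $a\succ a'$ have the same head, then $D(a)\subseteq D(a')$. So for a partial order, our width is at most the size of its largest antichain. The relations in Theorems 3.1 and 3.2 of [7] have width one.

### 3.1. Theories of Bounded Width

A linear order can be encoded by geometrically increasing weights. To combine several orders, we add ratios and clear denominators. This device is due to Beigel, Reingold and Spielman [2].

- **Metalevel Priorities Algorithm 1 (Width $w$)**

Put $M=w+2$.

1. For each head $x$, do:

   (a) Partition the rules with head $x$ into at most $w$ classes $A_i$, in each of which the sets $D(a)$ are nested. This is possible by Dilworth's theorem [9]: a finite partial order whose antichains have size at most $w$ is a union of $w$ chains.

   (b) For a class $A_i=\{a_1,\dots,a_l\}$ with $D(a_1)\subseteq\dots\subseteq D(a_l)$, form the list
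   $$D(a_1),\ a_1,\ D(a_2)\setminus D(a_1),\ a_2,\ \dots,\ D(a_l)\setminus D(a_{l-1}),\ a_l,$$
   ordering each set arbitrarily. Let $\pi_i(r)\ge1$ be the position of $r$, counted from the end.

   (c) Put
   $$p_i^+=\sum_{a\in A_i}M^{\pi_i(a)}z_a,\qquad p_i^-=1+\sum_{b\in D(a_l)}M^{\pi_i(b)}z_b,$$
   $$P_x=\sum_i p_i^+\prod_{j\ne i}p_j^--\prod_jp_j^-.$$

2. Apply the Translation Algorithm to the polynomials $P_x$.

**Theorem 3.1.** *If $\succ$ has width $w$, then Algorithm 1 gives a threshold network that computes $T_{\mathcal P_\succ}$ with at most $\sum_{i=1}^w\binom qi$ hidden neurons. The hidden layer that just detects the applicability of each rule suffices for all bodies if and only if $w=1$.*

*Proof.* The rules with head $\bar x$ that precede $a\in A_i$ in its list are exactly those of $D(a)$. So $A_i$ contains an applicable rule with no applicable superior opponent if and only if the list has a first applicable rule and that rule lies in $A_i$.

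We have $1+M+\dots+M^{e-1}<M^e/(w+1)$ for all $e\ge1$. Hence $p_i^+/p_i^->w+1$ in the case just described, and $0\le p_i^+/p_i^-<1/(w+1)$ otherwise. Therefore $\sum_ip_i^+/p_i^--1$ represents $f_x$. Multiplying by $\prod_jp_j^->0$ gives $P_x$, which has degree at most $w$. This proves the first statement, and for $w=1$ only the neurons $z_r$ are used.

If $w\ge2$, there are rules $a,a'$ with a common head $x$, and rules $b\in D(a)\setminus D(a')$ and $b'\in D(a')\setminus D(a)$. Give every rule its own atom as body. Then $f_x=1$ on the applicable sets $\{a,b'\}$ and $\{a',b\}$, while $f_x=0$ on $\{a,b\}$ and $\{a',b'\}$. As in Example 3.1, no affine function of $z$ represents $f_x$. ∎

### 3.2. Arbitrary Partially Ordered Theories

Large width does not by itself make a relation expensive.

**Example 3.2.** *Let $a_1,\dots,a_n$ have head $x$, let $b_1,\dots,b_n$ have head $\bar x$, and let $b_i\succ a_i$ be the only priorities. The width is $n$. Yet $\sum_i z_{a_i}(1-z_{b_i})-\frac12$ represents $f_x$, so $O(n)$ neurons suffice. Here $\kappa=0$.*

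The next lemma shows how the absence of a pattern can be used.

**Lemma 3.2.** *Suppose that $\succ$ has no $(k,t)$-pattern. Let $U$ be a set of rules. Let $W$ be a nonempty set of rules with a common head, such that $|D(a)\cap U|\ge2t$ for all $a\in W$. Then some $b\in U$ belongs to $D(a)$ for at least $|W|/(8k)$ rules $a\in W$.*

*Proof.* Suppose not. For each $a\in W$, fix $E(a)\subseteq D(a)\cap U$ of size $2t$. Draw $a_1,\dots,a_{2k}$ independently and uniformly from $W$. Call $b\in E(a_i)$ *shared* if $b\in D(a_j)$ for some $j\ne i$.

Given $a_i$, each element of $E(a_i)$ is shared with probability less than $2k/(8k)=1/4$. The expected number of shared elements is thus less than $t/2$. By Markov's inequality, $E(a_i)$ has at least $t$ unshared elements with probability more than $1/2$. In some outcome this holds for at least $k$ values of $i$. Any $k$ of these rules, each with $t$ of its unshared elements, form a $(k,t)$-pattern, a contradiction. ∎

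The algorithm below follows the plan of [13]. A decision tree shortens the terms of $f_x$, as in Bshouty [6]. Chebyshev polynomials handle the leaves, which are then ordered as in Blum [4]. Lemma 3.2 replaces the counting argument used in [6, 13].

Put $k=\kappa+1$ and $t=8k^2$, so that there is no $(k,t)$-pattern. Let $\mathsf C_d$ be the Chebyshev polynomial of degree $d=4k\lceil\log_2(8q)\rceil$, and put
$$p(y)=\mathsf C_d\Big(1+\frac{1-y}{2t}\Big)\Big/\mathsf C_d\Big(1+\frac1{2t}\Big).$$
Recall that $|\mathsf C_d|\le1$ on $[-1,1]$ and that $\mathsf C_d(1+\delta)\ge\frac12(1+\sqrt\delta)^d$ for $\delta\ge0$. The denominator is therefore at least $\frac12(1+\frac1{4k})^d\ge4q$, and
$$p(0)=1,\qquad |p(y)|\le\frac1{4q}\quad\text{for }1\le y\le2t.\tag{1}$$

- **Metalevel Priorities Algorithm 2 (Index $\kappa$)**

1. For each head $x$, do:

   (a) Build a decision tree that queries values $z_b$ of rules with head $\bar x$. At a node, let $U$ be the set of such rules not yet queried, and $S$ the set of those queried with answer $1$. Put
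   $$A=\{a\text{ with head }x: D(a)\cap S=\emptyset\},\qquad W=\{a\in A:|D(a)\cap U|\ge2t\}.$$
   If $W=\emptyset$, the node is a leaf. Otherwise, query a rule $b$ given by Lemma 3.2.

   (b) Number the leaves $1,2,\dots$ so that, at each inner node, the leaves below answer $1$ have larger numbers than those below answer $0$.

   (c) For the leaf $\ell$, with sets $U_\ell,S_\ell,A_\ell$, put
   $$Q_\ell=\sum_{a\in A_\ell}z_a\,p\Big(\sum_{b\in D(a)\cap U_\ell}z_b\Big)-\frac12.$$

   (d) Let $\Lambda$ be the maximum of $|Q_\ell(z)|$ over all leaves and all $z\in\{0,1\}^q$. Put $M=4\Lambda+2$ and
   $$P_x=\sum_\ell M^\ell z_{S_\ell}Q_\ell.$$

2. Apply the Translation Algorithm to the polynomials $P_x$.

**Theorem 3.3.** *If $\succ$ has index $\kappa$, then Algorithm 2 gives a threshold network that computes $T_{\mathcal P_\succ}$ with $2^{O((\kappa+1)\log^2q)}$ hidden neurons. The implied constant is absolute.*

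*Proof.* Suppose that $z$ reaches the leaf $\ell$. A rule $a$ with head $x$ is applicable and has no applicable superior opponent exactly when $a\in A_\ell$, $z_a=1$ and $\sum_{b\in D(a)\cap U_\ell}z_b=0$. For $a\in A_\ell$ this sum is less than $2t$. By (1), $Q_\ell(z)+\frac12$ is within $\frac14$ of the number of such rules. So $Q_\ell(z)\ge\frac14$ if $f_x(z)=1$, and $Q_\ell(z)\le-\frac14$ otherwise.

The path to a leaf $\ell'>\ell$ departs from the path of $z$ at a query $b$ with $z_b=0$ and $b\in S_{\ell'}$. Hence $z_{S_{\ell'}}=0$. The leaves $\ell'<\ell$ together contribute at most $\Lambda M^\ell/(M-1)<M^\ell/4$ in absolute value. Since $z_{S_\ell}=1$, the value $P_x(z)$ has the sign of $Q_\ell(z)$. Thus $P_x$ represents $f_x$.

Along a path, $W$ never grows, and each answer $1$ multiplies $|W|$ by at most $1-1/(8k)$. After $\lceil8k\ln q\rceil$ such answers, $W$ is empty. Consequently
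$$\deg P_x\le\lceil8k\ln q\rceil+d+1=O(k\log q),$$
and the Translation Algorithm uses $(q+1)^{O(k\log q)}$ hidden neurons. ∎

### 3.3. Lower Bounds

Both algorithms use only neurons that stand for sets of rules. A trained network may weigh each atom separately and mix parts of different bodies. We now bound what it can gain by doing so, using two classical facts.

**Fact A** (Littlewood–Offord lemma, Erdős [10]). *Let $|v_1|,\dots,|v_R|\ge\mu>0$, and let $y_1,\dots,y_R$ be independent uniform bits. Then $\sum_iv_iy_i$ lies in a given half-open interval of length $\mu$ with probability at most $\binom R{\lfloor R/2\rfloor}2^{-R}\le R^{-1/2}$.*

**Fact B** (Minsky and Papert [16]). *Let $L_1,\dots,L_k$ be disjoint sets of size $4k^2$. No polynomial of degree less than $k$ represents $\bigvee_{i=1}^k\bigwedge_{b\in L_i}\neg z_b$.*

For a Boolean function $g$ on $\{0,1\}^B$ and a set $L\subseteq B$, let $g_L$ be obtained from $g$ by setting $z_b=0$ for all $b\notin L$.

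**Lemma 3.4.** *Let $1\le d\le n$, $s\ge1$, $C\ge1$ and*
$$R=\lceil4Cs2^d(2n+1)\rceil^2.$$
*Let $B$ be a set of $n$ rules with pairwise disjoint bodies, each consisting of $m>sR$ atoms. Suppose that an output of a threshold network, or of a $C$-bounded network, with $s$ hidden neurons represents $g\big((z_b)_{b\in B}\big)$ on all assignments to these atoms.*

*Then there are sets $S_1,\dots,S_s\subseteq B$ of size $d$ with the following property. If $L\subseteq B$ contains no $S_j$, then some polynomial of degree less than $d$ represents $g_L$.*

*Proof.* Put $y_e=1$ if the atom $e$ is false, and $y_e=0$ otherwise. Write
$$u_j=\theta_j+\sum_ev_{j,e}y_e,\qquad F=c_0+\sum_jc_j\varphi(u_j).$$

*Step 1: the sets $S_j$.* For each neuron $j$ and each body, mark $R$ atoms of that body with the largest values of $|v_{j,e}|$. As $m>sR$, the body of each $b\in B$ contains an atom $e_b$ that is marked for no neuron. Let $S_j$ consist of $d$ rules $b$ with the largest values of $|v_{j,e_b}|$. Ties are broken arbitrarily.

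*Step 2: a random restriction.* Let $L$ contain no $S_j$. For each $j$, choose $b_j\in S_j\setminus L$ and put $\mu_j=|v_{j,e_{b_j}}|$.

Give independent uniform truth values to all atoms of the rules outside $L$. For $b\in L$, put $y_{e_b}=1-z_b$ and make the other atoms of $b$ true. Then
$$u_j=\xi_j+\alpha_j(z)+\rho_j(z),$$
where $\xi_j$ is $\theta_j$ plus the contribution of the random atoms, and
$$\alpha_j(z)=\sum_{b\in L\cap S_j}v_{j,e_b}(1-z_b),\qquad\rho_j(z)=\sum_{b\in L\setminus S_j}v_{j,e_b}(1-z_b).$$
The function $\alpha_j$ depends on at most $d-1$ variables. By the choice of $S_j$, we have $|\rho_j(z)|\le n\mu_j$.

*Step 3: the terms $\rho_j$ rarely matter.* For real $\alpha$, put
$$\Delta_j(\alpha)=\varphi(\xi_j+\alpha+n\mu_j)-\varphi(\xi_j+\alpha-n\mu_j)\ge0.$$
We claim that
$$\mathbb E\,\Delta_j(\alpha)\le2(2n+1)R^{-1/2}.\tag{2}$$
This is clear if $\mu_j=0$. Otherwise, the $R$ atoms of $b_j$ marked for $j$ are random, and their weights have absolute value at least $\mu_j$. Condition on the other atoms and apply Fact A. It shows that $\xi_j$ lies in any given closed interval of length $2n\mu_j$ with probability at most $(2n+1)R^{-1/2}$.

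For $\tau\in[-1,1]$, consider the event
$$\varphi(\xi_j+\alpha-n\mu_j)\le\tau<\varphi(\xi_j+\alpha+n\mu_j).$$
It forces $\xi_j+\alpha$ to be within $n\mu_j$ of $\inf\{u:\varphi(u)>\tau\}$. Its probability is therefore at most $(2n+1)R^{-1/2}$. Integrating over $\tau$ gives (2).

Let $\Delta$ be the sum of $\Delta_j(\alpha)$ over all $j$ and over the at most $2^{d-1}$ values $\alpha$ of $\alpha_j$. By (2), $\mathbb E\Delta\le1/(4C)$, so $\Delta\ge1/C$ has probability at most $1/4$. Some rule of $B\setminus L$ is applicable with probability at most $n2^{-m}\le1/4$. Fix an outcome in which neither event occurs. Then $F$, as a function of $z\in\{0,1\}^L$, represents $g_L$.

*Step 4: the polynomial.* Put
$$G(z)=c_0+\sum_jc_j\varphi(\xi_j+\alpha_j(z)).$$
Each summand depends on at most $d-1$ Boolean variables, so $G$ is given by a polynomial of degree less than $d$. By monotonicity,
$$|\varphi(u_j)-\varphi(\xi_j+\alpha_j(z))|\le\Delta_j(\alpha_j(z)).$$
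In a threshold network, each term of $\Delta$ is $0$ or $2$. Since $\Delta<1$, all of them vanish and $G=F$. In a $C$-bounded network, $|F-G|\le C\Delta<1\le|F|$. In both cases $G$ represents $g_L$. ∎

**Theorem 3.5.** *Suppose that $\succ$ has a $(k,t)$-pattern with $t\ge4k^2$, and put $N=(t/4k^2)^k$. Then $H(\succ)\ge N$.*

*More precisely, for each $C\ge1$ there is a choice of bodies, with $O(C^24^kk^2t^2N^3)$ atoms each, for which every threshold network and every $C$-bounded network computing $T_{\mathcal P_\succ}$ has at least $N$ hidden neurons.*

*Proof.* Let the pattern consist of rules $a_i$ with head $x$ and sets $B_i$. The $B_i$ are disjoint, so $B=\bigcup_iB_i$ has $n=kt$ elements. Give the rules of $B$ disjoint bodies of $m$ fresh atoms, where $m$ is the least value allowed by Lemma 3.4 for $d=k$ and $\lceil N\rceil$ neurons. This $m$ has the stated size, and it is also large enough for fewer neurons. Give every other rule one fresh atom as its body.

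Suppose that a network with $s<N$ hidden neurons computes $T_{\mathcal P_\succ}$. Since $f_x$ is not constant, $s\ge1$. Fix all inputs outside the bodies of $B$ so that $a_1,\dots,a_k$ are applicable and the other rules outside $B$ are not. As $D(a_i)\cap B=B_i$, the output $x$ now represents
$$g=\bigvee_{i=1}^k\bigwedge_{b\in B_i}\neg z_b.$$

Take $S_1,\dots,S_s$ from Lemma 3.4. Choose subsets $L_i\subseteq B_i$ of size $4k^2$, independently and uniformly, and put $L=\bigcup_iL_i$. A fixed set of $k$ rules lies in $L$ with probability at most $(4k^2/t)^k=1/N$. As $s<N$, some choice of $L$ contains no $S_j$. Then $g_L$ is represented in degree less than $k$, contrary to Fact B. ∎

We can now compare the algorithms with the best possible networks.

**Theorem 3.6.**

1. *For $q\ge8w^3$, the maximum of $H(\succ)$ over relations of width at most $w$ on $q$ rules lies between $(q/16w^3)^w$ and $\sum_{i=1}^w\binom qi$. For fixed $w$, it is $\Theta(q^w)$. The lower bound holds for a disjoint union of $w$ linear orders, with bodies of length $O_w(q^{3w+2})$.*
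2. *Every acyclic relation of index $\kappa$ on $q$ rules satisfies $2^\kappa\le H(\succ)\le2^{O((\kappa+1)\log^2q)}$.*
3. *The maximum of $H(\succ)$ over all acyclic relations on $q$ rules lies between $2^{\Omega(q^{1/3})}$ and $2^{O(q^{1/3}\log^2q)}$.*
4. *Let a class of acyclic relations be closed under deleting rules. Either $H(\succ)\le q^{O(\log q)}$ throughout the class, or for every $k\ge1$ the class contains a relation on $k+8k^3$ rules with $H(\succ)\ge2^k$.*

*Proof.* (1) The upper bound is Theorem 3.1. For the lower bound, put $t=\lfloor q/2w\rfloor$, so that $t\ge4w^2$ and $t\ge q/4w$. Split the rules into $w$ unrelated linear orders, each with at least $2t$ rules. In each order, let the heads alternate $x,\bar x,x,\dots$ from the bottom. The width is at most $w$. The bottom rules, each with $t$ rules for $\bar x$ from its own order, form a $(w,t)$-pattern. Apply Theorem 3.5 with $C=1$.

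(2) The upper bound is Theorem 3.3. The lower bound is trivial for $\kappa=0$. Otherwise it is Theorem 3.5 with $k=\kappa$ and $t=8\kappa^2$.

(3) For the lower bound, take $w=\lfloor(q/32)^{1/3}\rfloor$ in (1). For the upper bound, use (2) and $8\kappa^3\le q$. This upper bound also follows directly from [13].

(4) If the index is bounded on the class, apply (2). Otherwise, for every $k$, some member has a $(k,8k^2)$-pattern. Delete all the rules outside the pattern and apply Theorem 3.5. ∎

**Remark 3.1 (Team defeat).** One may instead conclude $x$ when some rule for $x$ is applicable and every applicable rule for $\bar x$ has an applicable superior opponent. This agrees with $\neg f_{\bar x}$, except when no rule for $x$ or $\bar x$ is applicable. It is therefore represented by $-P_{\bar x}\cdot(\sum_rz_r-\frac12)$. Here the sum is over the rules for $x$ and $\bar x$, and $P_{\bar x}=-1$ if there is no rule for $\bar x$. Both algorithms thus apply with the degree increased by one. Theorem 3.5 holds unchanged: the rules $a_i$ are applicable throughout its proof, so the output $\bar x$ represents $\neg g$.

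### 3.4. Optimal Networks

Finally, we describe $H(\succ)$ without reference to bodies or input weights. We use a special kind of decision list [19].

**Definition 3.3.** *A* cascade *is a function of $z$ given by distinct rules $r_1,\dots,r_l$, with $l\ge0$, and signs $\sigma_1,\dots,\sigma_{l+1}\in\{-1,1\}$. Its value is $\sigma_i$ for the first $i$ such that $r_i$ is not applicable. If all $l$ rules are applicable, its value is $\sigma_{l+1}$.*

**Theorem 3.7.** *For every acyclic relation, $H(\succ)$ is the least $s$ for which there are $s$ cascades such that each $f_x$ is represented by a constant plus a linear combination of them.*

*Proof.* Suppose that the bodies have at most $m$ conjuncts, and put $K=m+2$. For a cascade, consider the potential
$$u=\sigma_{l+1}+\sum_{i=1}^l\sigma_iK^{l+1-i}\nu_{r_i}.$$
If all its rules are applicable, then $u=\sigma_{l+1}$. If $r_i$ is the first inapplicable rule, its term has absolute value at least $K^{l+1-i}$. The other terms total at most $(K-1)(1+K+\dots+K^{l-i})<K^{l+1-i}$ in absolute value. So $\operatorname{sgn}u$ equals the cascade, and each cascade costs one hidden neuron.

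Conversely, let $s=H(\succ)$, which is finite by Theorem 3.1. Give the rules disjoint bodies of $3^s(10s)^{sq}$ fresh atoms each, and take a threshold network with $s$ hidden neurons for this program. Write $u_j=\theta_j+\sum_ev_{j,e}y_e$ as before, keeping any other inputs false. Lowering $\theta_j$ slightly if necessary, we may assume $\theta_j\ne0$. For a set $X$ of atoms, put $v_j(X)=\sum_{e\in X}v_{j,e}$.

*Step 1: candidates in each body.* Each body contains a set $X^0$ of $(10s)^{sq}$ atoms on which, for every $j$, the weights $v_{j,e}$ are all positive, all negative or all zero.

Given $X^i$ with $i<sq$, cut it into $10s$ equal parts. For each $j$, at most nine parts $Y$ satisfy $|v_j(Y)|>|v_j(X^i)|/10$. So some part $X^{i+1}$ satisfies $|v_j(X^{i+1})|\le|v_j(X^i)|/10$ for all $j$.

This gives $sq+1$ nonempty candidates $X^0,\dots,X^{sq}$. For each $j$, the numbers $|v_j(X^i)|$ are either all zero, or all positive and decreasing by factors of at least ten.

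*Step 2: separating the scales.* Go through the rules in turn, and choose for each rule $r$ one of its candidates $X_r$. For each $j$, we require $|v_j(X_r)|$ to avoid the interval $[\lambda/3,3\lambda]$ whenever $\lambda$ is $|\theta_j|$ or a previously chosen nonzero $|v_j(X_{r'})|$. There are at most $sq$ such requirements. Each excludes at most one candidate, since $9<10$. So the choice is possible.

*Step 3: restricting the network.* Given $z\in\{0,1\}^q$, make the atoms of $X_r$ false whenever $z_r=0$, and make all other body atoms true. The applicability vector is then $z$, and
$$u_j=\theta_j+\sum_rv_j(X_r)(1-z_r).$$
The absolute values of $\theta_j$ and of the nonzero coefficients differ pairwise by factors greater than three. Hence the largest term present determines the sign of $u_j$.

Thus $\operatorname{sgn}u_j$ is a cascade. It lists the rules with $|v_j(X_r)|>|\theta_j|$ in decreasing order of $|v_j(X_r)|$, with signs $\operatorname{sgn}v_j(X_r)$ and final sign $\operatorname{sgn}\theta_j$. The output potentials of the network give the required combinations of these $s$ cascades. ∎

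**Corollary 3.8.** *$H(\succ)$ is computable, and $H(\succ)\ge q$. If $\succ$ has width one, then $H(\succ)=q$. For every acyclic relation, the Translation Algorithm, applied to suitable polynomials, needs at most $q\,H(\succ)$ hidden neurons.*

*Proof.* There are finitely many cascades, and whether a given family of them suffices is a linear programming problem.

For a rule $r$ with head $x$, the function $f_x$ distinguishes $z=0$ from the vector in which only $r$ is applicable. A cascade can distinguish these two vectors only if $r$ is its first rule. So at least $q$ cascades are needed. Theorem 3.1 gives equality for width one.

Finally, a cascade equals $\sigma_1+\sum_{i=1}^l(\sigma_{i+1}-\sigma_i)z_{r_1}\cdots z_{r_i}$, which has at most $q$ nonconstant monomials. ∎

**Example 3.3.** *In Example 3.1, the functions $z_{r_1}$, $z_{r_2}$, $z_{r_3}(1-z_{r_1})$ and $z_{r_4}(1-z_{r_2})$ are cascades once their values are written as $\pm1$. The output $mammal$ is the disjunction of the first two, and $\neg mammal$ is the disjunction of the last two. Hence $H(\succ)=4$. For the platypus all four rules are applicable, and the network concludes $mammal$ only.*

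## 4. CONCLUSION

The encoding of linear orders in [7] is the first level of a hierarchy. In the worst case over rule bodies, relations of fixed width $w$ can require $\Theta(q^w)$ hidden threshold neurons, and never more. For an individual relation, the logarithm of the cost is determined, up to a factor $O(\log^2q)$, by its index. These costs come from using one pass through one hidden layer. With a second hidden layer, the formula in Definition 3.1 needs only $2q$ hidden neurons.

Three questions remain. The first is whether bounded index already implies polynomially many neurons. The second is whether our lower bounds survive for short bodies and unrestricted weights. The third concerns sigmoidal networks that exploit the exact values of their hidden activations through unbounded output weights, which Theorem 3.5 does not cover.
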